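# The Dimension of Concept Changes

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines which changes to a concept can be tracked indefinitely, and at what cost. Suppose that each change flips the labels of a set from a class $\Delta$, and that changes occur at rate $\lambda$. For every $\Delta$, we show that the best mistake rate that can be guaranteed regardless of the concept class is $\Theta(\min\{1,\beta\lambda\})$. Here $\beta$ is the least privacy loss with which a noisy copy of the concept can conceal a single change. With noisy labels, the best excess rate is $\Theta(\min\{1,\sqrt{\beta\lambda}\})$. We also show that $\beta$ is finite if and only if $\Delta$ has finite factorization norm $\gamma_2$. For all other $\Delta$, including some of VC-dimension one and some of Littlestone dimension two, no positive rate of change guarantees a mistake rate below $1/2$.

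## 1 INTRODUCTION

The aim of this work is to find out what makes a change to a concept easy or hard to follow. Many concepts are complicated but change in simple ways. An access policy is amended one group of users at a time, and a map of passable terrain changes one patch at a time. A learner that has followed such a concept for a long time should have to pay only for the changes. However, it never identifies a change exactly, and its small errors may add up.

Kuh, Petsche and Rivest (1991) argued that restricting the changes should allow a faster rate of change to be tracked. They left open which dimension should be used to measure the changes. Helmbold and Long (1994) and Long (1999) restricted the probability mass of a change, and obtained rates that depend on the VC-dimension of the whole concept class. Bartlett et al. (2000), and in an interactive model Gao et al. (2022), studied walks on a graph of concepts, with upper bounds that depend on the number of available moves. There are also bounds for particular classes, such as disjunctions (Auer and Warmuth, 1998) and linear predictors (Herbster and Warmuth, 2001). Aberlé et al. (2026) give a dimension for the complementary problem, in which the concept is fixed and the distribution changes. We know of no earlier bound that is tight for every class of changes.

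We describe a change by the set of instances it relabels, and ask for the best guarantee that depends only on the class $\Delta$ of these sets. The answer is given, up to absolute constants, by a quantity that we call the *masking dimension* of $\Delta$. It is defined through pure differential privacy (Dwork et al., 2006), and no function of the VC-dimension or the Littlestone dimension bounds it. Privacy has been related to the on-line learning of a fixed concept by Feldman and Xiao (2015) and Alon et al. (2022). Their algorithms conceal a training example, whereas ours conceal a change in the concept.

Section 3 shows that any way of concealing changes yields a tracker. Section 4 shows that if changes cannot be concealed, then an adversary can defeat every tracker without observing it. Section 5 identifies the classes of finite masking dimension. We begin in Section 2 with the model.

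## 2 NOTATION & TERMINOLOGY

The instance space $X$ is countable. We identify subsets of $X$ with their indicator functions and write $\oplus$ for symmetric difference. Logarithms, the entropy $H$, the mutual information $I$ and the relative entropy $\mathrm{KL}$ are in base 2. Their basic properties can be found in Cover and Thomas (2006).

A *change class* $\Delta$ is a family of subsets of $X$, at least one of them nonempty. In a *concept sequence* $c_0,c_1,\ldots$, either $c_t=c_{t-1}$ or $c_t=c_{t-1}\oplus A$ for some $A\in\Delta$. The number of changes up to time $t$ is $m(t)$. For a concept class $C$ of finite VC-dimension and $0<\lambda\le1$, the space $\mathcal C_\lambda(\Delta,C)$ consists of the concept sequences that stay in $C$ and satisfy $\limsup m(t)/t\le\lambda$.

At time $t$ the adversary chooses $c_t$, and a fresh instance $x_t$ is drawn from a fixed distribution $D$. The tracker, which may be randomized, predicts $\hat c_{t-1}(x_t)$ and then receives $a_t=c_t(x_t)$. It knows $\Delta$ and $C$, but it is not told when changes occur. We write $d(c,c')=D(c\oplus c')$.

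A *conservative* tracker updates only after a mistake. A *malicious* adversary may use everything that has happened so far. A *benign* adversary draws its whole sequence in advance, independently of the instances and of the tracker.

Let $M(t)$ be the number of mistakes up to time $t$. The *mistake rate* is at most $\mu$ if $\limsup M(t)/t\le\mu$ almost surely, and at least $\mu$ if $\liminf M(t)/t\ge\mu$ almost surely. In the *noisy* case the adversary may supply any label $a_t$, without seeing the current prediction. Then $N(t)$ counts the times up to $t$ at which the label disagrees with the active concept, and the *excess rate* is defined in the same way from $M(t)-N(t)$.

Now let $S\subseteq X$ be finite, and restrict all sets to $S$. A distribution $q$ on $\{0,1\}^S$ is *$b$-smooth* if
$$q(h\oplus A)\le 2^b\,q(h)\qquad\text{for all } h\in\{0,1\}^S \text{ and } A\in\Delta .$$
The $b$-smooth distributions form a polytope that is invariant under the translations $h\mapsto h\oplus c$. A *$p$-mask* is the distribution of a random $Z\in\{0,1\}^S$ such that $\Pr(Z(x)=1)\le p$ for every $x\in S$.

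The *masking dimension* $\beta=\beta(\Delta)$ is the least $b$ such that every finite $S$ has a $b$-smooth $\frac14$-mask. It is infinite if there is no such $b$. Otherwise the minimum exists by compactness.

In other words, we publish $c\oplus Z$ in place of $c$. Each published label must be correct with probability at least $3/4$, and one change to $c$ may alter the probability of any output by a factor of at most $2^\beta$. If $x\in A\in\Delta$, smoothness gives $\Pr(Z(x)=0)\le2^\beta\Pr(Z(x)=1)$, so $\beta\ge\log3$. When $\Delta$ consists of single instances, independent flips attain this value. That mask is the randomized response of Warner (1965).

**Observation 1.** *If every instance lies in at most $r$ members of $\Delta$, then $\beta(\Delta)\le\log 4r$. If every member of $\Delta'$ is a symmetric difference of at most $k$ members of $\Delta$, then $\beta(\Delta')\le k\beta(\Delta)$.*

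For the first claim, select each member of $\Delta$ that meets $S$ independently with probability $1/(4r)$, and let $Z$ be the symmetric difference of the selected sets. Toggling one member alters the probability of a selection by a factor less than $4r$. For the second claim, apply the smoothness inequality $k$ times.

## 3 CONSERVATIVE TRACKING

In this section we turn a mask into a tracker. The first result makes no assumption about the instances and needs no concept class. It remains true if several changes are made between two examples.

**Theorem 1.** *Assume $\beta<\infty$, and let $C_0$ be a finite nonempty set of concepts. The following bounds hold for all instances and labels, all concept sequences with $c_0\in C_0$, and all $t$.*

*(a) There is a deterministic conservative tracker with*
$$M(t)\le 6\bigl(\beta m(t)+\log|C_0|\bigr)+7N(t).$$

*(b) For each $\theta>0$ there is a randomized tracker whose first $t$ mistake probabilities sum to at most*
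$$N(t)+\frac{\beta m(t)+\log|C_0|}{\theta}+\frac{\theta t}{2}.$$

Thus, from a known start and without noise, changes cost at most $6\beta$ mistakes each, however many of them there are.

*Proof.* Suppose first that all instances lie in a finite set $S$. Let $Z$ be drawn from a $\beta$-smooth $\frac14$-mask, let $P_c$ be the distribution of $c\oplus Z$, and let $\mathcal Q$ be the polytope of $\beta$-smooth distributions. Every $P_c$ belongs to $\mathcal Q$. The tracker keeps a distribution $q\in\mathcal Q$, initially the average of $P_c$ over $c\in C_0$. On each example $\langle x,a\rangle$:

1. it predicts the majority value of $h(x)$ under $q$;
2. after a mistake, it divides the weight of each $h$ with $h(x)\ne a$ by 3 and normalizes, obtaining $q'$;
3. it then replaces $q$ by the minimizer $q^*$ of $\mathrm{KL}(\cdot\,\|\,q')$ over $\mathcal Q$.

This is weighted majority (Littlestone and Warmuth, 1994) followed by a projection, as in Herbster and Warmuth (2001). What is particular to it is the choice of $\mathcal Q$ and of the comparison distributions $P_c$.

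Consider the potential
$$\Phi=\mathrm{KL}(P_c\,\|\,q)=-H(Z)-\mathbf E\log q(c\oplus Z),$$
where $c$ is the active concept. It is nonnegative, and initially it is at most $\log|C_0|$. Since $q$ is $\beta$-smooth, replacing $c$ by $c\oplus A$ raises $\Phi$ by at most $\beta$. (Polyanskiy and Wu (2016) use smooth densities in a similar way.)

The minimum in step 3 is finite, because $q\in\mathcal Q$ has the same support as $q'$. The Pythagorean inequality for closed convex sets (Csiszár, 1975) gives $\mathrm{KL}(P\|q^*)\le \mathrm{KL}(P\|q')$ for every $P\in\mathcal Q$. So step 3 does not raise $\Phi$.

In step 2 at least half the weight is divided by 3, which leaves a total of at most $2/3$ before normalization. Hence step 2 raises $\Phi$ by at most
$$\log\tfrac23+\Pr\bigl((c\oplus Z)(x)\ne a\bigr)\log3 .$$
This is always at most 1. If $a=c(x)$, it is at most $1-\frac34\log3<-\frac16$. If $M'\le N(t)$ of the mistakes occur on noisy examples, then
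$$0\le\log|C_0|+\beta m(t)-\tfrac16\bigl(M(t)-M'\bigr)+M',$$
which proves (a).

For (b) we use the usual unbiased estimate for randomized response. Let $p_x=\Pr(Z(x)=1)$, and put
$$g_a(h)=\frac{\mathbf 1[h(x)\ne a]-p_x}{1-2p_x},\qquad s_a=\mathbf E_{h\sim q}\,g_a(h).$$
The values of $g_a$ lie in an interval of length at most 2, and the mean of $g_a$ under $P_c$ is $\mathbf 1[c(x)\ne a]$. Since $s_0+s_1=1$, the tracker can randomize so that, for either label $a$, its mistake probability is $s_a$ clipped to $[0,1]$.

If $s_a\le0$, it makes no mistake and no update. Otherwise it takes $q'\propto q\,e^{-\theta g_a}$ and performs step 3. Hoeffding's lemma gives $\ln\mathbf E_q e^{-\theta g_a}\le-\theta s_a+\theta^2/2$. So $\Phi\ln2$ rises by at most
$$\theta\bigl(\mathbf 1[c(x)\ne a]-s_a\bigr)+\theta^2/2 .$$
Summing over time proves (b).

Finally, exhaust $X$ by finite sets $S_1\subseteq S_2\subseteq\cdots$. The tracker for $S_j$ maps a list of examples and a new instance to a prediction, or to a probability. In (a), the list contains only the examples on which it erred. There are countably many possible arguments, so a subsequence of these maps converges pointwise. A finite run uses finitely many arguments, so both bounds pass to the limit. ∎

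With random instances, the initial concept need not be known at all.

**Theorem 2.** *Assume $\beta<\infty$, and let $C$ have finite VC-dimension. There is a tracker whose mistake rate on $\mathcal C_\lambda(\Delta,C)$ is at most $6\beta\lambda$, for every $\lambda$, every $D$ and every malicious adversary. In the noisy case, a tracker that knows $\lambda$ achieves excess rate at most $2\sqrt{\beta\lambda}$.*

*Proof.* Let $V=\mathrm{VCdim}(C)$. We restart the tracker of Theorem 1 after each of the times $n=1,2,4,\ldots$. At a restart, $C_0$ contains one concept for each labeling of $x_1,\ldots,x_n$ achieved by $C$. Sauer's lemma gives $|C_0|\le(n+1)^V$.

We use the standard double-sample argument (Blumer et al., 1989). Exchange $x_i$ with $x_{n+i}$ independently with probability $1/2$, for each $i\le n$. If two labelings of the $2n$ instances differ in at least $r$ places, then all these places land in the second half with probability at most $2^{-r}$. There are at most $(2n+1)^{2V}$ pairs of labelings. So, except with probability $(2n+1)^{-2}$, any two concepts that agree on the first half differ on at most
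$$r=(2V+2)\log(2n+1) \tag{1}$$
instances of the second half. By the Borel–Cantelli lemma, almost surely only finitely many phases are exceptional.

Let $g\in C_0$ agree with $c_n$ on $x_1,\ldots,x_n$. The sequence $c_t\oplus c_n\oplus g$, for $t\ge n$, starts in $C_0$ and makes the same changes as the true sequence. In a phase that is not exceptional, it mislabels at most $r$ additional examples. Applying Theorem 1(a) to it and summing over phases gives $M(t)\le6\beta m(t)+o(t)$.

In the noisy case we use Theorem 1(b) with $\theta=\sqrt{\beta\lambda}$. The strong law for bounded martingale differences converts mistake probabilities into mistakes. ∎

## 4 BENIGN ADVERSARIES

We now show that Theorem 2 is tight for every change class.

**Theorem 3.** *There is an absolute constant $\kappa>0$ with the following property. For every $\Delta$ and $\lambda$ there are a finite class $C$, a distribution $D$, and a benign adversary playing in $\mathcal C_\lambda(\Delta,C)$ from $c_0=\emptyset$, against which every tracker has mistake rate at least $\kappa\min\{1,\beta\lambda\}$. If $\beta=\infty$, this bound can be replaced by any number less than $1/2$. In the noisy case, such an adversary using independent label flips forces excess rate at least $\kappa\min\{1,\sqrt{\beta\lambda}\}$.*

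The tracker may know $D$ and the adversary's strategy. The idea is to keep the posterior distribution of the active concept $b$-smooth. When $b<\beta$, such a posterior cannot be used to predict. Restoring smoothness gains $b$ bits of entropy per change, while an example removes at most one bit. So one change for every $b$ examples is enough.

For a distribution $D_0$ on $S$ and a function $h:S\to[0,1]$, write $d_0(c,h)=\mathbf E_{x\sim D_0}|c(x)-h(x)|$. Call $(S,D_0)$ a *$(b,p)$-hard pair* if $\mathbf E_{c\sim q}\,d_0(c,h)\ge p$ for every $b$-smooth $q$ and every $h$.

**Lemma 1.** *If $0<b<\beta$, there is a $(b,\frac14)$-hard pair. If $\beta=\infty$, there is a $(b,p)$-hard pair for every $b>0$ and $0<p<1/2$.*

*Proof.* Suppose that $S$ has no $b$-smooth $p$-mask. Then every $b$-smooth $q$ has a coordinate whose mean exceeds $p$. By the minimax theorem, a single $D_0$ satisfies $\mathbf E_q\,d_0(c,\emptyset)\ge p$ for all such $q$. Translation invariance extends this from $\emptyset$ to every $h\in\{0,1\}^S$. It extends to fractional $h$ because $d_0(c,h)$ is affine in $h$. This proves the first claim.

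For the second, suppose that every $S$ had a $b$-smooth $p$-mask. Take the pointwise majority of $r$ independent copies, with $r$ odd. Translating every copy by $A$ translates the majority by $A$, so the result is $rb$-smooth. It is a $\frac14$-mask for some $r$ that depends only on $p$. Hence $\beta\le rb$, a contradiction. ∎

Fix a $(b,p)$-hard pair. Let $G\subseteq\{0,1\}^S$ be the group generated by the changes, and let $|z|_\Delta$ be the least number of changes whose symmetric difference is $z\in G$. The next lemma is a discrete version of the variational step of Jordan et al. (1998).

**Lemma 2.** *For every distribution $\pi$ on $G$ there is a random pair $(z,z')$ in $G\times G$ such that $z\sim\pi$, the distribution of $z'$ is $b$-smooth, and*
$$H(z')\ge H(z)+b\,\mathbf E|z\oplus z'|_\Delta .$$

*Proof.* Among all joint distributions with $z\sim\pi$, choose one that maximizes $H(z')-b\,\mathbf E|z\oplus z'|_\Delta$. Comparison with $z'=z$ gives the inequality.

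Let $\nu$ be the distribution of $z'$, and suppose that $\nu(u)>2^b\nu(v)$ with $v=u\oplus A$. Take a pair $(y,u)$ of positive mass and move mass $s$ from it to $(y,v)$. The penalty rises by at most $bs$. The entropy of $z'$ has derivative $\log\frac{\nu(u)-s}{\nu(v)+s}$, which exceeds $b$ for small $s>0$. This contradicts maximality. ∎

We use Lemma 2 to define the *smoothing process*. Start from $z_0=\emptyset$, and let $F_i$ denote the list of the first $i$ examples. At step $i$:

1. apply Lemma 2 to the conditional distribution of $z_{i-1}$ given $F_{i-1}$;
2. draw $z_i$ from the resulting joint distribution, given $z_{i-1}$;
3. draw a fresh $\xi_i\sim D_0$ and append $\langle\xi_i,z_i(\xi_i)\rangle$ to the list.

The distribution of $z_i$ given $F_{i-1}$ is $b$-smooth. Therefore
$$\mathbf E\bigl[d_0(z_i,h)\mid F_{i-1}\bigr]\ge p\quad\text{for every $h$ determined by }F_{i-1}. \tag{2}$$
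Since $\xi_i$ is fresh and its label is one bit,
$$H(z_i\mid F_i)\ge H(z_i\mid F_{i-1})-1\ge H(z_{i-1}\mid F_{i-1})+b\,\mathbf E|z_{i-1}\oplus z_i|_\Delta-1 .$$
These entropies lie between 0 and $|S|$. So the number of changes $m_n=\sum_{i\le n}|z_{i-1}\oplus z_i|_\Delta$ satisfies
$$\mathbf E\,m_n\le (n+|S|)/b. \tag{3}$$

Equations 2 and 3 already force nearly $\beta/4$ mistakes per change, against the $6\beta$ of Theorem 1. However, this adversary watches the examples and may make several changes at once. To obtain a benign adversary, we run the process privately, on examples that the tracker never sees.

**Lemma 3.** *Let $0<\eta<p/3$, $L=\lceil10/\eta^3\rceil$, $\alpha=4L/b$ and $n=|S|$. Assume $\alpha\le\eta$. There is a random sequence $w=(w_1,\ldots,w_n)$ in $G$, starting from $w_0=\emptyset$, with at most one change per step and at most $\alpha n$ changes in all, that has the following property. If $h=(h_1,\ldots,h_n)$ is a random sequence of functions $S\to[0,1]$ with $I(w;h)\le2n$, then*
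$$\mathbf E\,\frac1n\sum_{j=1}^n d_0(w_j,h_j)\ge p-3\eta .$$

*Proof.* Run the smoothing process for $n$ groups of $L$ steps, and let $m=m_{Ln}$. To form $w_j$, add the changes made in group $j$ to a queue. Then remove the first change in the queue, if there is one, and apply it to $w_{j-1}$. If no change is applied at step $j$, then $w_j=z_i$ throughout group $j$. This is so for all but at most $m$ values of $j$.

By equation 3, $\mathbf E\,m\le2Ln/b=\alpha n/2$. So the event $m\le\alpha n$ has probability at least $1/2$. The required sequence is $w$ conditioned on this event.

First fix $h$, and consider the process before conditioning. For $i$ in group $j$, put $U_i=|z_i(\xi_i)-h_j(\xi_i)|$. This number lies in $[0,1]$ and is determined by $F_i$. By equation 2, its mean given $F_{i-1}$ is at least $p$. Its mean given $z_1,\ldots,z_i,\xi_1,\ldots,\xi_{i-1}$ is $d_0(z_i,h_j)$.

We apply the Azuma–Hoeffding inequality under each of these two conditionings. The average of the $U_i$ falls below $p-\eta/2$ with probability at most $e^{-\eta^2Ln/2}$. The same bound holds for the probability that it exceeds the average of the $d_0(z_i,h_j)$ by more than $\eta/2$. Outside these two events, the average of the $d_0(z_i,h_j)$ is at least $p-\eta$.

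When $m\le\alpha n$, replacing $z_i$ by $w_j$ lowers this average by at most $\alpha\le\eta$. Let $B$ be the event $\frac1n\sum_j d_0(w_j,h_j)<p-2\eta$. After conditioning we therefore have, for each fixed $h$,
$$\Pr(B)\le4e^{-5n/\eta}\le2^{-3n/\eta}.$$

Now let $h$ be random. The last bound holds under the product of the distributions of $w$ and $h$. Data processing for relative entropy, applied to the indicator of $B$, shows that under their joint distribution
$$I(w;h)\ge\frac{3n}{\eta}\Pr(B)-1 .$$
Hence $\Pr(B)\le\eta$, and the expectation in the lemma is at least $(1-\eta)(p-2\eta)\ge p-3\eta$. ∎

*Proof of Theorem 3.* Assume for now that the parameters satisfy Lemma 3. Choose one member of $\Delta$ for each restriction to $S$, and let $C$ be the finite group that they generate. Let $\ell$ be a positive integer.

The adversary plays in blocks of $n\ell$ steps. For each block it draws a fresh $w$ and makes the changes of $w$, holding each concept for $\ell$ steps. Its rate of change is at most $\alpha/\ell$. Fix $x^*\in S$. Let $D$ draw from $D_0$ with probability $1/\ell$ and return $x^*$ otherwise.

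Condition on everything before the block and on the tracker's random seed. After translating by the current concept, we may assume that the block starts from $\emptyset$. Let $h_j$ be the average of the $\ell$ hypotheses used while $w_j$ is active.

The instances are independent of $w$. Given the instances, the labels are determined by the $n$ bits $w_j(x^*)$ and by one bit for each instance other than $x^*$. The expected number of such instances is at most $n$. So $I(w;h)\le2n$, and Lemma 3 gives
$$\frac1{n\ell}\sum_{t\text{ in the block}}\mathbf E\,d_0(c_t,\hat c_{t-1})\ge p-3\eta. \tag{4}$$
The probability of a mistake at time $t$ is $\mathbf E\,d(c_t,\hat c_{t-1})$, and $d\ge d_0/\ell$. The martingale strong law, applied to the blocks, shows that the mistake rate is at least $(p-3\eta)/\ell$.

In the noisy case we take $D=D_0$ and flip each label with probability $1/2-\sigma$, where $\sigma=1/(2\sqrt\ell)$. This channel has capacity at most $4\sigma^2=1/\ell$. So $I(w;h)\le n$, and equation 4 holds again. The expected excess at time $t$ is $2\sigma\,\mathbf E\,d_0(c_t,\hat c_{t-1})$. Hence the excess rate is at least $(p-3\eta)/\sqrt\ell$.

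We take $\ell=\lceil\alpha/\lambda\rceil$, so that the rate of change is at most $\lambda$ and $1/\ell\ge\frac12\min\{1,\lambda/\alpha\}$. It remains to choose the other parameters. Let $\beta_0=1920\cdot24^3$.

If $\beta=\infty$, take $p$ close to $1/2$, $\eta$ small, and $b$ so large that $\alpha\le\min\{\eta,\lambda\}$. Then $\ell=1$, and both rates are as close to $1/2$ as we like.

If $\beta_0\le\beta<\infty$, take $p=1/4$, $\eta=1/24$ and $b=\beta/2$. Then $\alpha=8L/\beta\le\eta$ and $p-3\eta=1/8$, which gives both bounds.

If $\beta<\beta_0$, it suffices to force rates of order $\lambda$ and $\sqrt\lambda$. Concentrate $D$ on one point of a set $A\in\Delta$. Once every $\ell=\lceil1/\lambda\rceil$ steps, toss a fair coin to decide whether to apply $A$. The mistake rate is at least $1/(2\ell)$. With noise of bias $\sigma=1/(4\sqrt\ell)$, the next $\ell$ labels carry at most $1/4$ bit about the coin. By Fano's inequality, each prediction then differs from the true label with probability at least $1/5$. So the excess rate is at least $1/(10\sqrt\ell)$. ∎

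The same construction gives the trade-off between the size and the rate of the changes in the PAC-tracking model of Kuh et al. There one requires $\Pr(d(c_{t'},\hat c_{t'})>\epsilon)\le\delta$ for every $D$, every allowed sequence and all large $t$, where $t'$ is uniform on $\{1,\ldots,t\}$.

**Corollary 1.** *Assume $\beta_0\le\beta<\infty$ and $0<\epsilon,\delta\le1/80$. The supremum of the rates $\lambda$ at which $\mathcal C_\lambda(\Delta,C)$ can be PAC-tracked for every $C$ of finite VC-dimension is $\Theta(\epsilon\delta/\beta)$.*

*Proof.* We have $d(c_{t-1},\hat c_{t-1})=d(c_t,\hat c_{t-1})$ unless there is a change at time $t$. So the tracker of Theorem 2 has limiting average expected error at most $6\beta\lambda+\lambda<7\beta\lambda$. By Markov's inequality, $\lambda\le\epsilon\delta/(7\beta)$ suffices.

Conversely, use the blocks above with $\ell=\lfloor1/(17\epsilon)\rfloor$. By equation 4, $d_0(c_t,\hat c_{t-1})\ge1/16$ at an expected fraction at least $1/15$ of the steps. At most a fraction $1/24$ of the steps contain a change. So $d(c_{t-1},\hat c_{t-1})\ge1/(16\ell)>\epsilon$ at an expected fraction at least $1/40$. Let the adversary play such blocks for a fraction $80\delta$ of the time and make no changes otherwise. Its rate of change is at most $80\delta\alpha/\ell=O(\epsilon\delta/\beta)$, and the limiting failure probability is at least $2\delta$. By Fatou's lemma, some fixed sequence violates the requirement. ∎

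## 5 TRACKABLE CHANGES

Theorems 2 and 3 divide change classes into two kinds. In the worst case over $C$ and $D$, the optimal mistake rate either is proportional to $\lambda$ for small $\lambda$, or equals the rate $1/2$ of random guessing for every $\lambda$. In this section we give a geometric criterion that separates the two.

The *factorization norm* $\gamma_2(\Delta)$ is the infimum of the numbers $\Gamma$ with the following property (see Linial et al., 2007). For every finite $S$ there are Euclidean vectors with $\|u_A\|\le\Gamma$, $\|v_x\|\le1$ and
$$\langle u_A,v_x\rangle=A(x)\qquad\text{for all }A\in\Delta,\ x\in S.$$

**Theorem 4.** *For every change class, $2\log\gamma_2(\Delta)\le\beta(\Delta)\le50\,\gamma_2(\Delta)^2$. In particular, $\beta(\Delta)$ is finite if and only if $\gamma_2(\Delta)$ is.*

Factorization norms are known to govern the release of real-valued linear queries under approximate privacy (Edmonds et al., 2020). Our first inequality is similar in spirit to the lower bounds for unbiased mechanisms of Nikolov and Tang (2024). The second requires pure privacy, which Gaussian noise does not provide. We obtain it from the smoothing process.

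*Proof.* For the first inequality, assume $\beta<\infty$. Let $P$ be a $\beta$-smooth $\frac14$-mask on $S$, with coordinate means $p_x$. Its support is closed under changes. In $L^2(P)$, put
$$u_A(z)=\frac{P(z\oplus A)}{P(z)},\qquad v_x(z)=\frac{z(x)-p_x}{1-2p_x}.$$
Then $\langle u_A,v_x\rangle=\mathbf E\,v_x(Z\oplus A)=A(x)$. Moreover $\|u_A\|^2\le2^\beta$ and $\|v_x\|^2=p_x(1-p_x)/(1-2p_x)^2\le3/4$. Hence $\gamma_2(\Delta)^2\le2^\beta$.

For the second inequality, let $0<b<\beta$ and $\Gamma>\gamma_2(\Delta)$. Take a $(b,\frac14)$-hard pair $(S,D_0)$ and vectors $u_A,v_x$ for $S$. Run the smoothing process for $n$ steps, with labels $a_i=z_i(\xi_i)$.

A bit with mean $s$ has entropy at least $2\min\{s,1-s\}$. So equation 2, applied to the majority prediction, gives $H(a_i\mid F_{i-1},\xi_i)\ge1/2$. Later instances are independent of $F_i$, and therefore
$$H(a_1,\ldots,a_n\mid\xi_1,\ldots,\xi_n)\ge n/2. \tag{5}$$

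We now encode the labels, using the Widrow–Hoff update and its standard analysis (Cesa-Bianchi et al., 1996). The encoder knows the whole process and keeps two vectors $y$ and $\hat y$, initially zero.

At a change $A$, it adds either $u_A$ or $-u_A$ to $y$. Whichever sign it takes, $\langle y,v_x\rangle$ remains an integer whose parity is the current label of $x$. It takes a sign for which $\langle y-\hat y,\pm u_A\rangle\le0$. Then $\|y-\hat y\|^2$ rises by at most $\Gamma^2$.

At example $i$, write $v=v_{\xi_i}$ and $e_i=\langle y-\hat y,v\rangle$. The encoder outputs the integer
$$r_i=\langle y,v\rangle-\operatorname{round}\langle\hat y,v\rangle$$
and adds $e_iv$ to $\hat y$. This lowers $\|y-\hat y\|^2$ by $e_i^2(2-\|v\|^2)\ge e_i^2$. Since $r_i$ is an integer within $1/2$ of $e_i$, we have $|r_i|\le2|e_i|$. Consequently
$$\sum_{i\le n}r_i^2\le4\Gamma^2m_n .$$

A decoder that knows $\hat y$, $\xi_i$ and $r_i$ can compute $\langle y,v\rangle$. From this it obtains $a_i$, $e_i$ and the next $\hat y$. So, given the instances, the $r_i$ determine the labels.

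Assign each integer $r$ a probability proportional to $2^{-4r^2}$. The normalizing sum is less than $1.13<2^{0.18}$. Entropy is at most expected code length, so equations 3 and 5 give
$$\frac n2\le H(r_1,\ldots,r_n)\le0.18n+4\,\mathbf E\sum_{i\le n}r_i^2\le0.18n+\frac{16\Gamma^2(n+|S|)}{b}.$$
Letting $n\to\infty$ yields $b\le50\Gamma^2$. ∎

We compare $\beta$ with the familiar dimensions in three examples. The Littlestone dimension $\mathrm{Ldim}(\Delta)$ is the optimal deterministic mistake bound for learning one fixed member of $\Delta$ (Littlestone, 1988). Theorem 1(a), applied to a single change, gives
$$\mathrm{VCdim}(\Delta)\le\mathrm{Ldim}(\Delta)\le6\beta(\Delta). \tag{6}$$

First let $\Delta$ consist of all sets of at most $k$ instances, where $k\le|X|$. Observation 1 and equation 6 give $k/6\le\beta\le2k$. Indicator vectors show that $\gamma_2\le\sqrt k$. So the upper bound in Theorem 4 is tight up to a constant factor.

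Next let $\Delta$ consist of the initial segments of a grid of $n\ge2$ points. Binary search shows that the Littlestone dimension is at least $\lfloor\log n\rfloor$, so Observation 1 and equation 6 give $\beta=\Theta(\log n)$. The same holds for intervals. On the rationals, the initial segments have VC-dimension one and $\beta=\infty$. Thus an interval with a moving endpoint can be tracked because the concept remains an interval. The simplicity of its changes would not be enough.

Finally let $\Delta$ consist of the lines of a projective plane of order $s$. Two points determine a line, so the Littlestone dimension is two. The square incidence matrix $W$ satisfies $WW^{\mathsf T}=sI+J$, where $J$ is the all-ones matrix. Hence all its singular values are at least $\sqrt s$. Their average is at most $\gamma_2$, because the trace norm of a product is at most the product of the Frobenius norms. Theorem 4 and Observation 1 now give
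$$\log s\le2\log\gamma_2\le\beta\le\log(4s+4).$$
So the lower bound in Theorem 4 is tight up to an additive constant. A disjoint union of planes of unbounded order has Littlestone dimension two and $\beta=\infty$. A single such change can be learned with two mistakes, yet an arbitrarily slow stream of them can reduce every tracker to guessing.

This failure requires a rich concept class. For comparison, we record a covering bound in the spirit of Bartlett et al. (2000).

**Observation 2.** *If $k=\mathrm{VCdim}(\Delta)$ and $V=\mathrm{VCdim}(C)$ are finite and positive, then $\mathcal C_\lambda(\Delta,C)$ can be tracked with mistake rate $O(k\lambda\log(2V/\lambda))$.*

To see this, repeat the proof of Theorem 2 with phases of fixed length $n=\lceil V/\lambda\rceil$. Replace both $C$ and $\Delta$ by representatives of their labelings of the previous phase. By Observation 1, the representatives of $\Delta$ have masking dimension $O(k\log2n)$. Apply equation 1 to both classes. Outside an exceptional event, replacing the initial concept and $m$ changes by their representatives mislabels $O((V+km)\log2n)$ examples of the phase. Theorem 1(a) bounds the mistakes by the same order. By the strong law, applied separately to odd and even phases, the exceptional phases have limiting frequency at most $2(2n+1)^{-2}\le\lambda$.

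## 6 CONCLUSIONS AND FURTHER RESEARCH

When a guarantee is to depend on the changes alone, the dimension that measures them is the masking dimension. It determines the mistake rate and the excess rate under noise to within absolute constants, and malicious adversaries gain only a constant factor over benign ones. The VC-dimension of the changes gives a useful bound only together with a logarithmic dependence on the dimension of the concept class. Theorems 2–4 show that a bound free of the concept class exists exactly when the changes have finite factorization norm.

Several questions remain. Our tracker keeps a weight for every labeling of a finite domain, and on infinite domains we only prove that it exists. It would be useful to know which change classes have efficient trackers. Our benign adversary makes correlated changes, and we do not know whether independent random changes can be tracked for some class of infinite factorization norm. Finally, for one particular concept class, or when the allowed changes depend on the active concept, Theorem 2 still gives an upper bound but need not be tight.
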